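# Approximate weights in elliptical multivariate linear regression: root-n consistency and its failure for two responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the error distribution in an elliptical multivariate regression is unknown, Forzani and Su iterate a weighted normal fit, giving each observation the reciprocal of its squared Mahalanobis residual as weight. We ask what this iteration estimates, and at what rate. We treat the standard, reduced rank, envelope and reduced rank envelope models with correctly specified dimensions, bounded predictors, and errors with a bounded density and finite fourth moments. With three or more responses the iteration converges geometrically, with probability tending to one, to an asymptotically normal estimator whose variance we compute. With two responses, and an error density that is positive and smooth at its center, root-n consistency fails. After any number of steps exceeding $\log n$, the error in the coefficient matrix is $O_p(\sqrt{\log n/n})$ but not $o_p(\sqrt{\log n/n})$.

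**Keywords:** elliptical multivariate linear regression; envelopes; iteratively reweighted least squares; reduced rank regression

## 1 Introduction

In multivariate linear regression, a response $Y\in\mathbb R^r$ is related to a predictor $X\in\mathbb R^p$ by
$$Y=\alpha+\beta X+\epsilon.\tag{1}$$
Reduced rank regression [2], the envelope model [7] and their combination [6] improve on least squares by restricting $\beta$ and the scale matrix $\Sigma$ of $\epsilon$. Forzani and Su [8] extended these methods to elliptically contoured errors. For an unknown error distribution they recommend *approximate weights*: divide each observation by the Mahalanobis length of its current residual, refit as if the data were normal, and repeat until convergence. They state, referring to an argument in [3], that the result is $\sqrt n$-consistent. They give no limit distribution.

These weights are unbounded, and the criterion that the iteration decreases equals $-\infty$ at every fit passing through an observation. The usual theory of M-estimation therefore does not apply. Tyler [15] used the same weights for scatter, but milder ones for location. The location and scatter theory of Kent and Tyler [11] covers the bounded weights of the $t$ likelihood. In the location model the present equations occur in the clustering algorithm of [14], where their joint convergence is left open. Weights estimated from a few replicates of a scalar response go back to Neyman and Scott [13], where a factor corresponding to our $r-2$ already appears. A finite number of reweightings is studied in that setting in [4] and [5].

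The goal of this paper is to determine the behavior of the full iteration, under conditions (C1)–(C3) below. The answer depends on the number of responses. For $r\ge3$ we confirm $\sqrt n$-consistency, prove that the algorithm converges, and obtain its limit law in all four models. For $r=2$ the iterates drift away from the true value, and the exact rate is $\sqrt{\log n/n}$.

The second result is related to gravitational allocation. Holden, Peres and Zhai [9] showed that the gradient flow of the logarithmic potential of $n$ uniform points on the sphere travels, on average, of the order of $\sqrt{\log n}$ interpoint distances. Our proof is guided by their picture, in which distant points drive the motion and very close points end it. The normalization $\sqrt{n\log n}$ for the force also appears in [10]. The argument of [9] uses Liouville's theorem, and its lower bound uses the equal areas of the basins together with [1]. These tools are unavailable for a discrete iteration that starts from the data and updates a constrained pair $(\beta,\Sigma)$. We instead control how the whole trajectory depends on one observation.

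Section 2 gives the models and conditions, and Section 3 describes the algorithm. The results are stated in Section 4 and illustrated in Section 5. Proofs are collected under Technical details.

## 2 Models

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $p\ge1$ and $r\ge2$ fixed. Given $X$, the error has density $\det(\Sigma)^{-1/2}g_X(e^T\Sigma^{-1}e)$. Write $x=(1,X^T)^T$, $\Theta=(\alpha,\beta)$ and $R^2=\epsilon^T\Sigma^{-1}\epsilon$.

The standard model places no restriction on $(\beta,\Sigma)$. Reduced rank regression has $\beta=AB$, with $A\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{d\times p}$. The envelope model has
$$\beta=\Gamma\xi,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,$$
where $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma$ has $u$ columns. The reduced rank envelope model also has $\xi=\eta B$, so that $A=\Gamma\eta$. The envelope $\mathcal E_\Sigma(\beta)$ is the smallest $\Sigma$-invariant subspace containing $\operatorname{span}(\beta)$.

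We use the following conditions.

**(C1)** $X$ is bounded and has a nonsingular covariance matrix $\Sigma_X$. The functions $g_X$ are bounded uniformly in $X$, and $E\|\epsilon\|^4<\infty$.

**(C2)** The fitted model holds. If it specifies $d$, then $\operatorname{rank}(\beta)=d\ge1$. If it specifies $u$, then $\dim\mathcal E_\Sigma(\beta)=u\ge1$.

**(C3)** There are constants $c,C>0$ such that $g_X(0)\ge c$ and $|g_X(t)-g_X(0)|\le Ct$ for all $t\ge0$ and all values of $X$.

Condition (C3) is needed only for $r=2$.

## 3 Estimation

The scale of $\Sigma$ has no effect on the iterates for $\Theta$. We therefore work with $\theta=(\Theta,V)$, where $V=\Sigma/\det(\Sigma)^{1/r}$. Let $\mathcal M$ be the set of values of $\theta$ allowed by the fitted model, and put
$$m_i(\theta)=(Y_i-\Theta x_i)^TV^{-1}(Y_i-\Theta x_i).$$
After the scale is profiled out, the algorithm in Section 4.4 of [8] takes the following form.

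1. Let $\hat\theta_0$ minimize $\sum_i m_i(\theta)$ over $\mathcal M$. This is the normal-theory estimator.
2. Given $\hat\theta_k$, let $\hat\theta_{k+1}$ minimize $Q(\cdot\mid\hat\theta_k)$ over $\mathcal M$, where $Q(\theta'\mid\theta)=\sum_i m_i(\theta')/m_i(\theta)$.

The intercept is weighted along with the predictors, and each minimization is exact, with ties broken measurably. If a residual is ever exactly zero, the sequence is held constant from then on.

**Remark 1.** Since $\log t\le t-1$, each step decreases $\sum_i\log m_i(\theta)$. As a function of the standardized intercept, this criterion has Laplacian $2(r-2)\sum_i1/m_i$. For $r=2$ it is harmonic and nonconstant, so it has no local minimum at which all residuals are nonzero.

## 4 Asymptotics

### 4.1 Three or more responses

Define
$$\Sigma_w=\frac{(r-2)^2}{r}\Big\{E(XX^T/R^2)-\frac{E(X/R^2)E(X/R^2)^T}{E(1/R^2)}\Big\},$$
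$$M_A=A(A^T\Sigma^{-1}A)^{-1}A^T,\qquad M_B=B^T(B\Sigma_wB^T)^{-1}B.$$
For the two envelope models, let $D_1=\xi\Sigma_w\xi^T\otimes\Omega_0^{-1}$ and $D_2=\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I$, and put
$$F_1=D_1+\frac{r-2}{r+2}D_2,\qquad F_2=D_1+\frac{(r-2)^2}{r(r+2)}D_2,$$
$$M_E=(\xi^T\otimes\Gamma_0)F_1^{-1}F_2F_1^{-1}(\xi\otimes\Gamma_0^T).$$

**Proposition 1.** *Assume $r\ge3$, (C1) and (C2), and let $c>2/r$. With probability tending to one, $\hat\theta_k$ converges to a limit $\hat\theta$, and $\|\hat\theta_k-\hat\theta\|\le c^k$ for all $k$. Moreover, $\sqrt n\operatorname{vec}(\hat\beta-\beta)$ is asymptotically normal with mean zero. Its asymptotic variances in the standard, reduced rank, envelope and reduced rank envelope models are*
$$\begin{aligned}
V_{\rm std}&=\Sigma_w^{-1}\otimes\Sigma,\\
V_{\rm RR}&=V_{\rm std}-(\Sigma_w^{-1}-M_B)\otimes(\Sigma-M_A),\\
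V_{\rm E}&=\Sigma_w^{-1}\otimes\Gamma\Omega\Gamma^T+M_E,\\
V_{\rm RE}&=V_{\rm E}-(\Sigma_w^{-1}-M_B)\otimes(\Gamma\Omega\Gamma^T-M_A).
\end{aligned}$$

We can now compare the models when all four hold. Since $D_2\ge0$, we have $D_1\le F_2\le F_1$. Hence
$$M_E\le(\xi^T\otimes\Gamma_0)F_1^{-1}(\xi\otimes\Gamma_0^T)\le(\xi^T\otimes\Gamma_0)D_1^{+}(\xi\otimes\Gamma_0^T)=M_B\otimes\Gamma_0\Omega_0\Gamma_0^T.$$
The second inequality uses that the columns of $\xi\otimes\Gamma_0^T$ lie in the range of $D_1$. Also $M_B\le\Sigma_w^{-1}$ and $M_A\le\Gamma\Omega\Gamma^T$. It follows that
$$V_{\rm RE}\le V_{\rm RR}\le V_{\rm std},\qquad V_{\rm RE}\le V_{\rm E}\le V_{\rm std}.$$
Thus the ordering proved in [8] for a known error distribution also holds with approximate weights.

### 4.2 Two responses

Put $\omega_n=\sqrt{\log n/n}$.

**Proposition 2.** *Assume $r=2$ and (C1)–(C3). In each of the four models:*

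*(i) $\sup_{k\ge0}\|\hat\theta_k-\theta\|=O_p(\omega_n)$.*

*(ii) There is a $c>0$ such that*
$$\liminf_{n\to\infty}P\Big(\inf_{k\ge\log n}\|\hat\beta_k-\beta\|\ge c\,\omega_n\Big)>0.$$

*(iii) For every positive sequence $c_n\to0$,*
$$P\Big(\inf_{k\ge\log n}\|\hat\Theta_k-\Theta\|\ge\frac{c_n\omega_n}{\log\log n}\Big)\to1.$$
*If $p=1$ or $X$ takes finitely many values, the factor $\log\log n$ can be omitted.*

Parts (i) and (ii) give the exact rate for $\beta$. By (iii), with probability tending to one, the iterated estimator of $\Theta$ is less accurate than its own starting value. The next result describes how the error builds up. Let $H_0=\pi E\{g_X(0)xx^T\}$.

**Proposition 3.** *Assume $r=2$, (C1)–(C3) and $1\le k_n=o(\log n/\log\log n)$. Then*
$$\frac{\sqrt{n\log n}}{k_n}\operatorname{vec}(\hat\Theta_{k_n}-\hat\Theta_0)$$
*converges to a nonzero centered normal vector and is asymptotically independent of $\sqrt n(\hat\theta_0-\theta)$. In the standard model the limiting variance is $\frac12H_0^{-1}\otimes\Sigma$.*

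**Remark 2.** For $r=2$ we do not prove that the iterates converge, and we obtain no limit law for $k\ge\log n$. The bounds in Proposition 2 are uniform in $k$. They therefore apply to every limit point of the algorithm and to every stopping rule that takes at least $\log n$ steps.

## 5 Examples

Consider the standard model with $\epsilon$ independent of $X$. For $r\ge3$, the efficiency of approximate weights relative to least squares is
$$(1-2/r)^2E(R^2)E(R^{-2}),$$
which is at least $(1-2/r)^2$ by the Cauchy–Schwarz inequality.

**Normal errors.** For $r\ge3$ the efficiency is $1-2/r$, so three responses retain only one third of the information. For $r=2$ we have $H_0=E(xx^T)/2$. If $k_n/\sqrt{\log n}\to t$, Proposition 3 gives
$$\sqrt n\operatorname{vec}(\hat\beta_{k_n}-\beta)\to N\{0,(1+t^2)\Sigma_X^{-1}\otimes\Sigma\}.$$

**Multivariate $t$ errors.** Let $r\ge3$ and let the degrees of freedom be $\nu>4$. Then $E(R^{-2})=1/(r-2)$, and $V_{\rm std}$ is $r/(r-2)$ times $\Sigma_X^{-1}\otimes\Sigma$ for every $\nu$. The corresponding factor is $\nu/(\nu-2)$ for least squares and $(\nu+r+2)/(\nu+r)$ for the exact weights [12]. Approximate weights therefore improve on least squares exactly when $r>\nu$. For $r=20$ and $\nu=5$, the values used in Section 7.1 of [8], the three factors are $1.11$, $1.67$ and $1.08$. This agrees with the similar performance of approximate and exact weights reported there.

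## Technical details

### A.1 Preliminaries

Multiply $Y$ by $\Sigma^{-1/2}$ and transform $\mathcal M$ accordingly. Then $\epsilon=RU$, with $U$ uniform on the unit sphere and independent of $(R,X)$. We use coordinates $\vartheta=(z,\zeta)$ for the point $(\Theta+z,e^\zeta)$, where $\zeta$ is symmetric with trace zero. Norms $|\cdot|$ and inner products are Frobenius. The letter $C$ denotes constants that do not depend on $n$ or $k$, and $n$ is taken large.

**Lemma 1.** *(a) $\mathcal M$ is closed, and near $\vartheta=0$ it is a smooth submanifold.*

*(b) Suppose that the matrix with rows $(x_i^T,Y_i^T)$ has full column rank. For positive weights $w_i$, the sublevel sets of $\sum_iw_im_i$ in the unrestricted parameter space are compact and connected.*

*(c) When the sample second moments of $(x,\epsilon)$ are near their expectations, the starting value is a smooth function of them, equal to $0$ at the expectations.*

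*Proof.* (a) Only the envelope restriction needs an argument. The triples $(\mathcal S,\Theta,V)$ that satisfy the model with $\mathcal S=\operatorname{span}(\Gamma)$ form a closed set, whose projection onto $\mathcal M$ is proper. By (C2), exactly one triple lies over the true value, and the set is a manifold near that triple. In the original coordinates, a rotation $d\Gamma=\Gamma_0\Xi$ changes the blocks $\Gamma_0^T\beta$ and $\Gamma_0^T\Sigma\Gamma$ by
$$\Xi\xi\quad\text{and}\quad\Xi\Omega-\Omega_0\Xi.\tag{2}$$
If both vanish, then $\Xi\Omega^j\xi=0$ for all $j$, so $\Xi=0$ by (C2). The projection is thus an immersion at the triple, which proves (a).

(b) The criterion equals $\operatorname{tr}V^{-1}\{\tilde S+(\Theta-\tilde\Theta)\tilde W(\Theta-\tilde\Theta)^T\}$, where $\tilde\Theta$ is the weighted least squares fit and $\tilde S,\tilde W>0$. This gives compactness. The criterion does not increase if we move $\Theta$ linearly to $\tilde\Theta$, then write $V\propto\tilde S^{1/2}e^Z\tilde S^{1/2}$ with $\operatorname{tr}Z=0$ and shrink $Z$ to zero. This gives connectedness.

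(c) The population criterion has a nondegenerate minimum at $0$. Apply (a), (b) and the implicit function theorem. ∎

The rank condition in (b) holds with probability tending to one. Since $Q(\vartheta\mid\vartheta)=n$, part (b) shows that if $Q(\cdot\mid\vartheta)>n$ on a sphere surrounding $\vartheta$, the next iterate lies inside that sphere. We write $\mathcal T$ for the tangent space of $\mathcal M$ at $0$.

The linear term in the Taylor expansion of $m_i(\vartheta)/m_i(0)$ is
$$\lambda_i(\vartheta)=-2U_i^Tzx_i/R_i-U_i^T\zeta U_i.$$
Averaging over $U_i$, this term has mean zero and variance $\mathcal C_i$, and the quadratic term has mean $\mathcal A_i$, where
$$\mathcal C_i(\vartheta)=\frac{4|zx_i|^2}{rR_i^2}+\frac{2|\zeta|^2}{r(r+2)},\qquad \mathcal A_i(\vartheta)=\frac{|zx_i|^2}{R_i^2}+\frac{|\zeta|^2}{2r}.$$
The quadratic term of $\log m_i$ therefore has mean
$$\mathcal D_i(\vartheta)=\mathcal A_i(\vartheta)-\tfrac12\mathcal C_i(\vartheta)=\frac{(r-2)|zx_i|^2}{rR_i^2}+\frac{|\zeta|^2}{2(r+2)}.\tag{3}$$
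Consequently $m_i(\vartheta')/m_i(\vartheta)$ has linear term $\lambda_i(\vartheta'-\vartheta)$ and a quadratic term with mean
$$\mathcal D_i(\vartheta')-\mathcal D_i(\vartheta)+\tfrac12\mathcal C_i(\vartheta'-\vartheta).\tag{4}$$

### A.2 Proof of Proposition 1

Since the density is bounded and $r\ge3$, we have $E(R^{-2})<\infty$ and
$$P(\min_iR_i<n^{-3/8})\le Cn^{1-3r/8}\to0.$$
Let $\mathcal A,\mathcal C,\mathcal D$ be the expectations of the three forms above. All three are positive definite.

Put $\varrho=n^{-2/5}$. Off the exceptional event just bounded, $|zx_i|/R_i\le Cn^{-1/40}$ whenever $|\vartheta|\le\varrho$. So for $|\vartheta|,|\vartheta'|\le\varrho$, the second derivatives of $m_i(\vartheta')/m_i(\vartheta)$ differ from their values at the origin by at most $Cn^{-1/40}(1+R_i^{-2})$. By the law of large numbers, the Hessian of $Q/n$ converges uniformly on this set to that of the expectation of (4). Its gradient at the origin is given by $\bar\lambda=n^{-1}\sum_i\lambda_i=O_p(n^{-1/2})$.

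Hence, for a small $c_0>0$ and with probability tending to one, $Q(\vartheta'\mid\vartheta)>n$ whenever $|\vartheta|\le c_0\varrho$ and $|\vartheta'|=\varrho$. The next iterate then lies in the ball of radius $\varrho$.

Parametrize $\mathcal M$ as a graph over $\mathcal T$. This changes the Hessians by $o_p(1)$. Regard the quadratic forms as operators on $\mathcal T$. By strict convexity and the implicit function theorem, the update is a differentiable map $T$ with
$$T(0)=-(2\mathcal A)^{-1}\bar\lambda+o_p(n^{-1/2}),\qquad DT=(2\mathcal A)^{-1}\mathcal C+o_p(1),$$
uniformly on the smaller ball. Since $\mathcal C\le(4/r)\mathcal A$, the map $T$ is a contraction of ratio at most $2/r+o_p(1)$ in the $\mathcal A$-norm. It maps an $\mathcal A$-ball of radius proportional to $\varrho$ into itself, and this ball contains the starting value by Lemma 1(c). This proves the convergence statement. The fixed point equals $-(2\mathcal D)^{-1}\bar\lambda+o_p(n^{-1/2})$.

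The asymptotic variance on $\mathcal T$ is therefore $\mathcal F_1^{-1}\mathcal F_2\mathcal F_1^{-1}$, where $\mathcal F_1=(r-2)\mathcal D$ and $\mathcal F_2=(r-2)^2\mathcal C/4$. These forms have the same $z$-part. After eliminating the intercept and returning to the original coordinates, that part is $\operatorname{tr}(\Sigma^{-1}d\beta\,\Sigma_w\,d\beta^T)$. This gives $V_{\rm std}$.

After whitening, the orthogonal projection onto the tangent space of the rank-$d$ matrices is $I-(I-P_B)\otimes(I-P_A)$. Here $P_A$ and $P_B$ project onto the whitened column and row spaces. This gives $V_{\rm RR}$.

In the envelope models, the directions $d\xi$, $\Xi$ and $(d\Omega,d\Omega_0)$ are mutually orthogonal for both forms. The direction $d\xi$ contributes the variance just computed, with $\Omega$ in place of $\Sigma$. By (2), the direction $\Xi$ has $z$-part $D_1$ and $|\zeta|^2=2\operatorname{vec}(\Xi)^TD_2\operatorname{vec}(\Xi)$. The two forms restrict there to $F_1$ and $F_2$, which gives $M_E$. ∎

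### A.3 Lemmas for two responses

From now on $r=2$. Make an affine change of $X$, and rescale the constant first coordinate $x^{(1)}$ of $x$, so that $H_0=I$. Multiply the coordinates $\vartheta$ by $\sqrt n$, and let $\mathcal M_n$ be the rescaled model. Put
$$a_i=\sqrt n\,\epsilon_i,\qquad \rho_i(z)=a_i-zx_i,\qquad \psi(\rho)=\rho/|\rho|^2.$$
Up to a common factor, $m_i=\rho_i^Te^{-\zeta/\sqrt n}\rho_i$. Write $\vartheta_k=(z_k,\zeta_k)$ for the iterates and $\rho_{ik}=\rho_i(z_k)$. Set
$$L=\log n,\qquad \Lambda=L^{50},\qquad b=L^{-1/8},\qquad \mathcal B=\{|\vartheta|\le L^{2/3}\}.$$
In $\mathcal B$, the set $\mathcal M_n$ is the graph over $\mathcal T$ of a function that vanishes at $0$ and has Lipschitz constant $O(L/\sqrt n)$. Let $\mathcal T_z$ be the space of $z$-components of $\mathcal T$, and let $\Pi$ be the orthogonal projection onto it.

Call an observation *near* if it belongs to $\mathcal N=\{i:|a_i|\le\Lambda\}$, and *far* otherwise. Define
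$$G=\sum_{\rm far}\psi(a_i)x_i^T,\qquad G'=n^{-1/2}\sum_{\rm far}(U_iU_i^T-I/2),\qquad W=\sum_{\rm far}\frac{x_ix_i^T}{|a_i|^2},$$
and $v=\Pi G/\sqrt L$. Let $\mathcal F$ be generated by all the $X_i$, the set $\mathcal N$ and the far errors. Given $\mathcal F$, the near $a_i$ are independent, with densities at most $C/\Lambda^2$ by (C3).

Integration in polar coordinates gives $EW=LI+O(\log L)$, and the entries of $W$ have variance $O(\Lambda^{-2})$. The summands of $G$ are centered and bounded by $C/\Lambda$. By Lindeberg's theorem,
$$v\to N(0,I/2)\quad\text{on }\mathcal T_z.\tag{5}$$
The covariance of $v$ with the normalized sample moments in Lemma 1(c) is $O(L^{-1/2})$. So $v$ and $\vartheta_0$ are asymptotically independent.

**Lemma 2.** *There are constants $K$ and $q$, and events $\mathcal G_n$ with $P(\mathcal G_n)\to1$, on which the hypotheses of Lemma 1(b) and (c) and the following statements hold.*

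*(a) $|\mathcal N|\le C\Lambda^2$ and $W=LI+O(\log L)$. Each of $|G|/\sqrt L$, $|G'|$ and $|\vartheta_0|$ is at most $\log L$.*

*(b) Let $f(\vartheta)=-2\langle G,z\rangle-\langle G',\zeta\rangle+|\zeta|^2/8$. For $\vartheta,\vartheta'\in\mathcal B$ and $\Delta=\vartheta'-\vartheta$,*
$$\sum_{\rm far}\log\frac{m_i(\vartheta)}{m_i(0)}=f(\vartheta)+O(L^{-40}),$$
$$\sum_{\rm far}\Big\{\frac{m_i(\vartheta')}{m_i(\vartheta)}-1\Big\}=f(\vartheta')-f(\vartheta)+\langle\Delta_z,\Delta_zW\rangle+\frac{|\Delta_\zeta|^2}{8}+O(L^{-40}).$$
*The last sum is $L^2$-Lipschitz in $\vartheta'$.*

*(c) For every $|z|\le L^{2/3}$, at most $K$ indices have $|\rho_i|\le2b$. With $\bar\rho_i=\max(|\rho_i|,b)$,*
$$\sum_{\mathcal N}\bar\rho_i^{-2}\le L^{1/3},\qquad\Big|\sum_{\mathcal N}\frac{\rho_ix_i^T}{\bar\rho_i^2}+z\Big|\le L^{1/3},\qquad\Big|\sum_{\mathcal N}\log\frac{\bar\rho_i(z)^2}{\bar\rho_i(0)^2}-|z|^2\Big|\le L^{3/4}.$$

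*(d) Let $J\subset\mathcal N$ with $|J|\le K$. Suppose that some $z\in\mathcal T_z$ with $|z|\le L$ has $|\rho_i(z)|\le2L^{-q}$ for all $i\in J$. Then the map $z\mapsto(zx_i)_{i\in J}$ on $\mathcal T_z$ has a right inverse of norm at most $L^q$.*

*Proof.* Part (a) follows from the moment calculations above and Lemma 1(c).

For (b), use (3) and (4). The third derivatives of the $i$th term are $O(|a_i|^{-3}+n^{-3/2})$, and these bounds sum to $O_p(1/\Lambda)$ over the far points. Given the radii and the predictors, the sums of the second-order coefficients have variance at most $C\sum_{\rm far}(|a_i|^{-4}+n^{-2})=O_p(\Lambda^{-2})$. These estimates give both expansions and the bound on the gradient.

For (c), the probability that $K$ indices have $|\rho_i(z)|\le3b$ at a fixed $z$ is at most $(Cb^2)^K$. Take $K=8p+9$ and use a grid whose mesh is a small multiple of $b$. Such a grid needs at most $L^{2p+2}$ points.

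To compute the means of the three sums, we may replace the conditional density of $a_i$ on the disc $|a|\le\Lambda$ by $g_{X_i}(0)/n$. By (C3) the resulting error is $o(1)$. For $|y|+b\le\Lambda$, Newton's theorem gives
$$\int_{|a|\le\Lambda}\frac{a-y}{\max(|a-y|,b)^2}\,da=-\pi y,\qquad\int_{|a|\le\Lambda}\log\frac{\max(|a-y|,b)^2}{\max(|a|,b)^2}\,da=\pi|y|^2.$$
The three means are thus $O(\log L)$, $-z+o(1)$ and $|z|^2+o(1)$. The summands are bounded by constant multiples of $L^{1/4}$, $L^{1/8}$ and $\log L$, respectively. The variances of the sums are bounded by constant multiples of $L^{1/4}$, $\log L$ and $L^{4/3}\log^2L$. By Bernstein's inequality, a deviation of half the stated size at a fixed $z$ has probability at most $\exp(-L^{1/13})$. The sums have Lipschitz constants polynomial in $L$, so a grid of polynomial size gives uniformity.

For (d), condition on $\mathcal F$. If no such right inverse exists, there is an $\mathcal F$-measurable unit vector $w$ with $|w^T(zx_i)_{i\in J}|\le L^{-q}|z|$ on $\mathcal T_z$. The hypothesis then forces $|w^T(a_i)_{i\in J}|\le CL^{1-q}$, which has probability $O(L^{1-q})$. There are $O(L^{100K})$ sets $J$, so $q=100K+2$ suffices. ∎

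The next lemma controls all iterates, including those at which some weights have become arbitrarily large. Put
$$\Psi(\vartheta)=|z|^2-2\sqrt L\langle v,z\rangle+|\zeta|^2/8.$$

**Lemma 3.** *On $\mathcal G_n$, we have $|\vartheta_k|\le L^{3/5}$ and $\Psi(\vartheta_k)\le\Psi(\vartheta_j)+CL^{3/4}$ for all $j\le k$.*

*Proof.* We use induction on $k$. Suppose that $\vartheta=\vartheta_k$ has norm at most $L^{3/5}$ and no zero residual.

*Step 1: the next iterate lies in $\mathcal B$.* Discard from $Q(\cdot\mid\vartheta)$ the at most $K$ terms with $|\rho_i|\le b$. For the other near terms use
$$|\rho_i(z')|^2/|\rho_i|^2\ge1-2\psi(\rho_i)^T\Delta_zx_i.$$
By Lemma 2(a)–(c), for $\vartheta'\in\mathcal B$,
$$Q(\vartheta'\mid\vartheta)-n\ge\tfrac L2|\Delta_z|^2-CL^{3/5}|\Delta_z|+\tfrac18(|\zeta'|^2-|\zeta|^2)-|\Delta_\zeta|\log L-C.$$
The right side is positive when $|\vartheta'|=L^{2/3}/2$. Hence $|\vartheta_{k+1}|<L^{2/3}/2$. In the rest of the proof, $\vartheta'=\vartheta_{k+1}$.

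*Step 2: a very small residual keeps shrinking.* Let $J=\{i:|\rho_{ik}|\le L^{-q}\}$. The sum of the terms of $Q(\cdot\mid\vartheta)$ with $i\notin J$ is $L^C$-Lipschitz on $\mathcal B$. Since $Q(\vartheta'\mid\vartheta)\le n$, Lemma 2(b) shows that the near terms at $\vartheta'$ sum to at most $L^C$. In particular, $|\rho_{i,k+1}|\le L^C|\rho_{ik}|$ for near $i$.

Let $q'>q$ be a large constant and $J_k=\{i:|\rho_{ik}|\le L^{-q'}\}$. Take $I\subset J_k$ and $\vartheta^*\in\{\vartheta,\vartheta'\}$, and put $\tau=\sum_{i\in I}|\rho_i(z^*)|$. Apply Lemma 2(d) to $J$, together with the contraction principle on the graph $\mathcal M_n$. This gives a point of $\mathcal M_n$ within $CL^q\tau\le1$ of $\vartheta^*$ whose residuals vanish on $I$ and agree with those of $\vartheta^*$ on $J\setminus I$. The terms in $J\setminus I$ then change only through $\zeta$. Comparing $\vartheta'$ with this point gives
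$$Q(\vartheta'\mid\vartheta)\le\sum_{i\notin I}\frac{m_i(\vartheta^*)}{m_i(\vartheta)}+L^{q_1}\tau,\tag{6}$$
where $q_1$ does not depend on $q'$. Fix $q'\ge q_1+1$.

With $\vartheta^*=\vartheta'$ and $I=\{i\}$, inequality (6) reads $m_i(\vartheta')/m_i(\vartheta)\le L^{q_1}|\rho_{i,k+1}|$. Thus
$$|\rho_{i,k+1}|\le2L^{q_1}|\rho_{ik}|^2\le|\rho_{ik}|/2\qquad(i\in J_k).$$
The sets $J_k$ therefore increase. They have at most $K$ elements, so they change at most $K$ times.

*Step 3: descent.* Let $\Phi_I=\sum_{i\notin I}\log m_i$. By $\log t\le t-1$ and $Q(\vartheta'\mid\vartheta)\le n$,
$$\Phi_{J_{k+1}}(\vartheta_{k+1})-\Phi_{J_{k+1}}(\vartheta_k)\le K.$$
If $J_{k+1}=J_k$, then (6) with $\vartheta^*=\vartheta$ and $I=J_k$ improves this bound to $L^{q_1}\sum_{i\in J_k}|\rho_{ik}|$. By Step 2, the improved bounds sum over all steps to at most $2K/L$.

Lemma 2(b) and (c) show that
$$\Phi_I(\vartheta_j)=\text{const}+\Psi(\vartheta_j)+O(L^{3/4})\qquad\text{for }I=J_j\text{ and }I=J_{j+1},$$
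with a constant that depends on neither $I$ nor $j$. Indeed, truncating at $b$ and omitting $I$ affect at most $2K$ terms, each by $O(\log L)$. Summing over the at most $K+1$ stretches on which $J_j$ is constant proves the inequality for $\Psi$ up to time $k+1$.

Finally, $\Psi(\vartheta_0)\le L^{3/4}$, so
$$|z_{k+1}-\sqrt Lv|^2+|\zeta_{k+1}|^2/8\le L|v|^2+CL^{3/4}.\tag{7}$$
Since $|v|\le\log L$, this closes the induction. ∎

We next follow the trajectory while no residual is very small. Define
$$s_{ij}=\sqrt L\,|\rho_{ij}|,\qquad h_j=\sum_{i\in\mathcal N}\min(1,s_{ij}^{-2}),\qquad e_j=\sum_{i:|\rho_{ij}|\le b}s_{ij}^{-1}.$$
Fix $\kappa\ge2$. Constants may now depend on $\kappa$.

**Lemma 4.** *Suppose that $\mathcal G_n$ holds, $|v|\le\kappa$, $k\le L$, and $s_{ij}\ge1$ for all $i$ and all $j<k$. Then $|\zeta_k|\le C(|z_k|+\log L)$, and for $j<k$,*
$$\sqrt L(z_{j+1}-z_j)=v+O(e_j+j/L+L^{-1/6}).\tag{8}$$

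*Proof.* Write the elements of $\mathcal T$ as $(z,\ell z+\zeta^\circ)$. Here $\zeta^\circ$ ranges over $\mathcal Z=\{\zeta:(0,\zeta)\in\mathcal T\}$, and $\ell=\ell\Pi$ is linear with values orthogonal to $\mathcal Z$.

By Lemma 2(b), up to $O(L^{-40})$ on $\mathcal B$, the function $Q(\vartheta_j+\Delta\mid\vartheta_j)-n$ equals
$$\langle\Delta_z,\Delta_zW_j\rangle-2\Big\langle G+\sum_{\mathcal N}\psi(\rho_{ij})x_i^T,\Delta_z\Big\rangle-\langle G'-\zeta_j/4,\Delta_\zeta\rangle+|\Delta_\zeta|^2/4,$$
where $W_j=W+\sum_{\mathcal N}x_ix_i^T/|\rho_{ij}|^2$. This quadratic is uniformly strongly convex, and its minimizer over $\mathcal T$ keeps $\vartheta_j+\Delta$ well inside $\mathcal B$. Replacing $\mathcal M_n$ by $\mathcal T$ changes its value by $O(L^C/\sqrt n)$. The true step is therefore within $O(L^{-20})$ of that minimizer:
$$z_{j+1}=z_j+\mathcal W_j^{-1}S_j+O(L^{-20}),\qquad \zeta^\circ_{j+1}=\zeta^\circ_j/2+O(\log L).\tag{9}$$
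Here $\mathcal W_j\Delta=\Pi(\Delta W_j)+\ell^*\ell\Delta/4$ acts on $\mathcal T_z$, and
$$S_j=\sqrt Lv+\Pi\sum_{\mathcal N}\psi(\rho_{ij})x_i^T+\ell^*G'/2-\ell^*\ell z_j/8.$$

The second recursion in (9) gives the bound on $\zeta_k$. By Lemma 2(a) and (c),
$$\mathcal W_j\ge LI/2,\qquad \mathcal W_j=LI+O(Le_j+L^{1/3}),\qquad S_j=\sqrt Lv+O(\sqrt Le_j+L^{1/3}+|z_j|).$$
Since $e_j\le K$, Gronwall's inequality gives $|z_j|\le C(\log L+j/\sqrt L)$. Substituting this bound proves (8). ∎

It remains to show that the hypothesis $s_{ij}\ge1$ persists long enough. The difficulty is that the trajectory depends on each observation it approaches.

Let $\gamma>0$ be small, put $\delta=\gamma^{3/2}$, and let $h_j^\gamma$ be the part of $h_j$ coming from terms with $s_{ij}\le\gamma^{-2}$. Within $\mathcal G_n\cap\{|v|\le\kappa\}$, define two events.

- For $k\le L$, the event $\mathcal R_k$ is that $\sum_{j<k}h_j\le\gamma$.
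- For $k\le\delta L$, the event $\mathcal R_k'$ is that $|vx|\ge\gamma$ on the support of $x$, that $\sum_{j<k}h_j^\gamma\le\gamma$, and that $\sum_{j<k}h_j\le\gamma\log L$.

Either event implies the hypothesis of Lemma 4. On $\mathcal R_k'$ we have $e_j\le K\gamma^2+\gamma^{-2}h_j^\gamma$, so (8) gives
$$\sqrt L(z_l-z_j)=(l-j)\{v+O(\delta)\}+O(1/\gamma),\qquad j<l\le k.\tag{10}$$
Here and below the constants do not depend on $\gamma$, and $n$ is large given $\gamma$.

**Lemma 5.** *If $\gamma$ is small enough, then for $i\in\mathcal N$ and $t\ge1$,*
$$P(\mathcal R_k,\ s_{ik}\le t\mid\mathcal F)\le\frac{Ct^2}{L\Lambda^2}.$$
*The same bound holds with $\mathcal R_k'$ in place of $\mathcal R_k$.*

*Proof.* Condition also on all errors other than the $i$th. It suffices to show that the values of $a_i$ for which the event occurs form a set of diameter at most $Ct/\sqrt L$.

Take two such values, at distance $y$ from each other, and mark the second run by a tilde. Put $\chi_j=|z_j-\tilde z_j|$. Then
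$$y\le2t/\sqrt L+C\chi_k.\tag{11}$$
The two runs have the same $G$, $G'$ and $W$, and Lemma 1(c) gives $\chi_0\le C\Lambda/n$. We use the identity
$$|\psi(\rho)-\psi(\tilde\rho)|=\frac{|\rho-\tilde\rho|}{|\rho||\tilde\rho|}.$$
When $|\rho|,|\tilde\rho|\ge L^{-1/2}$, we also have $\big||\rho|^{-2}-|\tilde\rho|^{-2}\big|\le2\sqrt L\,|\psi(\rho)-\psi(\tilde\rho)|$. Since $|\mathcal W_j^{-1}S_j|\le C/\sqrt L$, subtracting the two recursions (9) yields
$$\begin{aligned}\chi_{j+1}\le{}&\{1+C(L^{-1}+h_j+\tilde h_j)\}\chi_j\\&+C\min\big\{y(s_{ij}^{-2}+\tilde s_{ij}^{-2}),\ L^{-1/2}(s_{ij}^{-1}+\tilde s_{ij}^{-1})\big\}+CL^{-20}.\end{aligned}\tag{12}$$

On $\mathcal R_k$, the products of the multipliers of $\chi_j$ are bounded. Hence $\chi_k\le C\gamma y+L^{-18}$, and (11) finishes this case.

Now consider $\mathcal R_k'$. By (10), every near index $i'$ satisfies
$$s_{i'j}+s_{i'l}\ge\gamma(l-j)/2-C/\gamma,\qquad j<l\le k.\tag{13}$$
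For $s\ge\gamma^{-2}$, at most $Cs/\gamma$ times $j\le k$ therefore have $s_{i'j}\le s$. Summing over dyadic values of $s$, and using the bound on $\sum_j h_j^\gamma$ for smaller values, gives
$$\sum_{j<k}s_{i'j}^{-2}\le C\gamma,\qquad\sum_{j<k}s_{i'j}^{-1}\le C\gamma^{-1}\log L.\tag{14}$$

The product of all the multipliers in (12) is at most $CL^{C\gamma}\le L^{1/16}$. Their product over the last $L^{1/4}$ steps is bounded by a constant. To see this, note that $z$ moves by $O(L^{-1/4})$ during those steps. By Lemma 2(c), at most $K$ indices have a residual at most $b$ at some time in that period. They contribute at most $CK\gamma$ to $\sum h_j$, by (14). All other indices contribute at most $L^{1/4}L^{1/3}/L$.

If $t\ge L^{1/8}$, use the second entry of the minimum in (12). Then
$$\chi_k\le CL^{1/16-1/2}\gamma^{-1}\log L+L^{-18}\le t/\sqrt L.$$
If $t<L^{1/8}$, use the first entry. For $k-j\ge L^{1/4}$, inequality (13) gives $s_{ij},\tilde s_{ij}\ge\gamma(k-j)/4$. Separating the last $L^{1/4}$ steps from the earlier ones, we obtain
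$$\chi_k\le Cy\big(\gamma+L^{1/16}\gamma^{-2}L^{-1/4}\big)+L^{-18}.$$
In both cases (11) gives $y\le Ct/\sqrt L$. ∎

### A.4 Proofs of Propositions 2 and 3

Sum the bound of Lemma 5 over $i\in\mathcal N$. For any nonnegative nonincreasing function $\phi$ that is constant on $[0,1]$, we obtain
$$E\Big\{1_{\mathcal R_k}\sum_{i\in\mathcal N}\phi(s_{ik})\,\Big|\,\mathcal F\Big\}\le\frac CL\int_0^{2\Lambda\sqrt L}\phi(s)\,s\,ds,$$
and likewise for $\mathcal R_k'$. On either event, the contribution of $h_k$ to the conditional expectation is thus at most $C\log L/L$, and that of $h_k^\gamma$ is at most $C\log(1/\gamma)/L$.

Stop the sums that define these events when they first exceed their bounds, and apply Markov's inequality. This has two consequences.

**(I)** If $k_n=o(L/\log L)$, then $\sum_{j<k_n}h_j=o_p(1)$. Here we also use that $v$ is tight.

**(II)** Let $k_*=\lfloor\delta L\rfloor$. Suppose that $|v|\le\kappa$ and that $|vx|\ge\gamma$ on the support of $x$. Then
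$$P(\mathcal G_n\setminus\mathcal R'_{k_*}\mid\mathcal F)\le C\sqrt\gamma\,\log(1/\gamma).$$

*Proof of Proposition 3.* When all $s_{ij}\ge1$, we have $e_j^2\le Kh_j$. By (I) and the Cauchy–Schwarz inequality, $\sum_{j<k_n}e_j=o_p(k_n)$. Summing (8) gives
$$z_{k_n}-z_0=k_nL^{-1/2}\{v+o_p(1)\}.\tag{15}$$
Now apply (5) and the asymptotic independence of $v$ and $\vartheta_0$, and undo the standardization. ∎

*Proof of Proposition 2.* Part (i) follows from (7) and (5).

For (ii), take $\kappa=2$ and split $z=(z_\alpha,z_\beta)$ into its first column and the remaining columns. The first column is unrestricted in $\mathcal T_z$. The space of remaining columns contains a matrix $w_1w_2^T$ with $|w_1|=|w_2|=1$. Indeed, either $\beta$ is unrestricted, or it has rank one and can be rescaled within the model.

Let $w_3$ be a unit vector orthogonal to $w_1$, and put
$$v^0=(2\gamma w_3/x^{(1)},\ w_1w_2^T).$$
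Then $w_3^Tv^0x=2\gamma$ for every $x$. Throughout a ball in $\mathcal T_z$ around $v^0$, with radius a small multiple of $\gamma$, we therefore have
$$|vx|\ge\gamma\ \text{ on the support of }x,\qquad 0.9\le|v|\le2,\qquad|v_\alpha|\le C\gamma.$$
By (5) and (II), for small fixed $\gamma$ the probability that $v$ lies in this ball and $\mathcal R'_{k_*}$ occurs is bounded away from zero.

On that event, (10) and Lemma 4 give $z_{k_*}=\sqrt L\{\delta v+O(\delta^2)\}$ and $|\zeta_{k_*}|\le C\delta\sqrt L$. Lemma 3 then yields
$$\Psi(\vartheta_k)\le L(-2\delta|v|^2+C\delta^2)\qquad\text{for all }k\ge k_*.\tag{16}$$
The right side is at most $-\delta L$. On the other hand, completing the square in $z_\alpha$ gives
$$\Psi(\vartheta)\ge-L|v_\alpha|^2-2\sqrt L\,|v_\beta||z_\beta|\ge-C\gamma^2L-4\sqrt L\,|z_\beta|.$$
Since $\delta=\gamma^{3/2}$, it follows for small $\gamma$ that the $\beta$-component of $z_k$ has norm at least $\delta\sqrt L/8$ for all $k\ge k_*$. As $k_*\le\log n$, this proves (ii).

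For (iii), put $b_n=\max(\sqrt{c_n},1/\log L)$ and $k_n=\lceil b_nL/\log L\rceil$. By (15) and Lemma 4,
$$\Psi(\vartheta_{k_n})=-2k_n\{|v|^2+o_p(1)\}.$$
Since $k_n/L^{3/4}\to\infty$, Lemma 3 shows that, with probability tending to one,
$$-2\sqrt L\,|v||z_k|\le\Psi(\vartheta_k)\le-k_n|v|^2\qquad\text{for all }k\ge k_n.$$
Hence $|z_k|\ge b_n|v|\sqrt L/(2\log L)$. Since $b_n/c_n\to\infty$ and the limit in (5) has no atom at zero, the first claim follows.

Finally, suppose that $p=1$ or that $X$ takes finitely many values. Under the limit law (5), $v_\alpha$ has a density on $\mathbb R^2$ and is independent of $v_\beta$. As $x$ varies, $vx-v_\alpha x^{(1)}$ stays in a line or a finite set determined by $v_\beta$. So $\inf_x|vx|>0$ almost surely.

Choose $\kappa$ large and then $\gamma$ small. By (II), the event $\mathcal R'_{k_*}\cap\{|v|\ge1/\kappa\}$ has probability arbitrarily close to one for large $n$. On this event (16) holds and gives $|z_k|\ge\delta\sqrt L\,|v|/2$ for all $k\ge k_*$. This removes the factor $\log\log n$. ∎
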